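# How Much Can Offline Reinforcement Learning Gain Over Behavioral Cloning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular problems, offline reinforcement learning (RL) turns any dataset that covers an optimal policy into a near-optimal policy, whereas behavioral cloning (BC) inherits the demonstrator's mistakes. We determine how much of this advantage remains when the state space is large and both methods use the same realizable policy class $\Pi$. Let $H$ be the horizon, $C$ the single-policy concentrability and $n$ the number of trajectories, and put $x=\log|\Pi|/n$. Up to universal constants and truncation at 1, the minimax suboptimality is $C-1+x$ without rewards and

$$(C-1+x)^{1-1/H}\,(Cx)^{1/H}$$

with rewards. Offline RL therefore improves on BC by at most the $H$-th root of the dataset size. A realizable, Bellman-complete class for $Q^*$ is worth at most one step of horizon. We then show that the obstruction is present in every task. For every MDP and every demonstrator, once nuisance features are allowed, no algorithm beats the reweighting of whole trajectories by more than a constant factor. Finally, few critical states and noisy demonstrations together restore a horizon-free $1/\sqrt n$ rate, although neither does so alone.

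## 1 Introduction

A practitioner with reward-labelled demonstrations can clone them or run offline RL. The usual case for offline RL is *stitching*: it can assemble a good policy from pieces of mediocre trajectories, so the data need only cover the optimal policy one state-action pair at a time. Kumar et al. (2022) compared the two approaches in tabular MDPs. They argued that long horizons, few critical states and noisy data favor offline RL, including over reward-aware variants of BC. They left open the case of function approximation, which is the case that arises in practice. *Given the same function class and the same data, how much better than BC can offline RL be?*

BC is well understood in this setting (Foster et al., 2024). For offline RL, there are polynomial guarantees under assumptions stronger than those of BC, and there are particular hard MDPs when these assumptions fail. To our knowledge, the optimal rate under realizability and partial coverage was unknown. It was also unknown which tasks are affected by the hardness.

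Our first contribution is the minimax rate for every horizon $H\ge2$, concentrability and sample size (Theorem 4.2). At fixed $C>1$ it is $n^{-1/H}$, even for a class of five policies. Hence BC is within a constant factor of the best offline RL algorithm until the dataset is exponential in the horizon. The lower bound needs only linearly many states in $n$, and it holds with $H-1$ in place of $H$ when $Q^*$ is realizable (Theorem 4.3).

Our second contribution is a characterization task by task (Theorem 4.4). We attach to each MDP and demonstrator a quantity that depends only on the laws of whole trajectories. Reweighting attains this quantity, and no algorithm improves on it uniformly over versions of the task with nuisance features. Finally, we give conditions under which offline RL does have a large advantage (Corollary 4.1).

## 2 Related Work

Rashidinejad et al. (2021) used single-policy concentrability to interpolate between imitation and offline RL. Li et al. (2024) proved minimax bounds for tabular offline RL. For imitation, Rajaraman et al. (2020) obtained the tabular rates, and Foster et al. (2024) gave horizon-free guarantees for log-loss BC with general classes.

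With function approximation and partial coverage, offline RL is known to be tractable under several assumptions:

- realizable values of all candidate policies, together with a density ratio (Jiang and Huang, 2020);
- Bellman completeness for all candidate policies (Xie et al., 2021);
- an action gap, together with a density ratio or completeness (Chen and Jiang, 2022; Liu et al., 2026).

*What was known without these assumptions?* Foster et al. (2022) proved hardness under value realizability for transition data. Jia et al. (2024) proved hardness of policy evaluation from trajectories. Krishnamurthy et al. (2025) and Li (2026) proved $\exp(\Omega(H))$ lower bounds for policy learning with resets.

The closest result is that of Liu et al. (2026). With $S$ states, constant concentrability and a realizable, Bellman-complete class for $Q^*$, they show that error $\epsilon$ requires $\min\{2^H,\sqrt S\}/(\epsilon\,\mathrm{poly}(H))$ trajectories. Under the same assumptions, we obtain $\Omega(1/\epsilon)^{H-1}$ for large $S$, and we replace $\sqrt S$ by $S$ in their bound. We also give an upper bound with exponent $H$, and we pass from one hard family to every MDP.

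Our analysis uses several earlier ideas. Pessimism with smoothed importance weights appears in Gabbianelli et al. (2024) and Sakhi et al. (2024). Hiding latent structure by randomly labelling states follows Foster et al. (2022) and Jia et al. (2024). Liu et al. (2026) make $Q^*$ uninformative through an unobserved terminal action, as we do. The main new ingredients are a moment inequality for trajectory likelihood ratios, a secret-sharing construction that matches it, and a duality argument that builds a hard family from an arbitrary task.

## 3 Problem Setup and Preliminaries

We consider episodic MDPs of horizon $H$. The sets of states, actions and rewards are finite but arbitrarily large. Action sets may depend on the state, and the reward and next state are drawn jointly. Policies may be randomized and history-dependent.

A policy $\pi$ induces a trajectory law $P^\pi$ and state-action marginals $d_h^\pi$. We write $\pi(\tau)$ for the product of its action probabilities along a trajectory $\tau$. Thus $P^\pi(\tau)$ equals $\pi(\tau)$ times a factor that does not depend on $\pi$. Let $R(\tau)$ be the total reward, and set

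$$J(\pi)=\mathbb E_\pi R,\qquad J^*=\max_\pi J(\pi),\qquad \Delta(\pi)=J^*-J(\pi).$$

The optimal value functions are $Q^*$ and $V^*$. The learner receives $n$ independent trajectories from a demonstrator $\beta$ and may output any policy $\hat\pi$. Its suboptimality is $\mathsf{SubOpt}(\hat\pi)=\mathbb E\,\Delta(\hat\pi)$.

**Condition 3.1 (Concentrability).** Some Markov policy $\pi^*$ with $J(\pi^*)=J^*$ satisfies $d_h^{\pi^*}(s,a)\le C\,d_h^\beta(s,a)$ for all $h,s,a$.

**Condition 3.2 (Bounded returns).** Rewards are nonnegative, and $R(\tau)\le1$ for every possible trajectory.

These are the episodic forms of the conditions used by Kumar et al. (2022), and $C=1$ describes expert data. Condition 3.2 is assumed throughout. The next condition replaces their tabular assumption.

**Condition 3.3 (Realizability).** The learner is given a class $\Pi$ of at most $K$ Markov policies that contains $\beta$ and $\pi^*$.

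For given $H,C,K,n$, let $\mathfrak R_{\rm RL}$ be the smallest worst-case suboptimality of any learner under Conditions 3.1–3.3. Let $\mathfrak R_{\rm IL}$ be the same quantity for learners that do not see rewards.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. Unless stated otherwise,

$$\eta=C-1,\qquad x=\frac{\log K}{n},\qquad \rho_\ell=\min\big\{1,\ (\eta+x)^{1-1/\ell}(Cx)^{1/\ell}\big\}.$$

## 4 Theoretical Comparison of BC and Offline RL

Section 4.1 analyzes a reward-aware variant of BC. Sections 4.2 and 4.3 compare it with all other algorithms in the worst case, and Section 4.4 does so task by task. Section 4.5 treats critical states. Proofs are in Appendix B.

### 4.1 A Performance Guarantee for Reweighted Cloning

Algorithm 1 first clones the demonstrator. It then scores each policy by a weighted average of whole-trajectory returns. It has no value function and never joins pieces of different trajectories. A parameter $m\ge1$ limits the weights, and the guarantee involves the divergence

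$$D_m(\pi\|\beta)=\sum_\tau\frac{\big(P^\pi(\tau)-P^\beta(\tau)\big)^2}{P^\pi(\tau)+mP^\beta(\tau)},\qquad 0/0:=0.$$

**Theorem 4.1 (Performance of reweighted cloning).** Let $\Pi$ be any finite class containing $\beta$. Let $\mathcal G\subset[1,\infty)$ be finite, and put $\iota=\log(3|\Pi|^2|\mathcal G|/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$J(\pi)-J(\hat\pi)\le10\,D_m(\pi\|\beta)+300\,m\iota/n\qquad\text{for all }\pi\in\Pi,\ m\in\mathcal G.$$

If $\mathcal G=\{m\}$, the output does not depend on $\delta$. Integrating the tail then gives

$$\mathsf{SubOpt}(\hat\pi)\lesssim\Delta(\pi)+D_m(\pi\|\beta)+m\log(2|\Pi|)/n\qquad(\pi\in\Pi).\tag{1}$$

### 4.2 Comparison Under Expert and Noisy Data

**Theorem 4.2 (Minimax rates).** For all $H\ge2$, $C\ge1$, $K\ge5$ and $n\ge1$,

$$\mathfrak R_{\rm IL}\asymp\min\{1,\eta+x\},\qquad\mathfrak R_{\rm RL}\asymp\rho_H.$$

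Log-loss BC attains the first rate, and Algorithm 1 attains the second. The lower bounds hold for MDPs with at most three actions per state and $O(\log K+Hn\min\{1,\eta\})$ states per step.

**How large is the advantage of offline RL?** If $C-1\lesssim x$, both rates are of order $\min\{1,x\}$. In general, $(\eta+x)/(Cx)\le1+1/x$, so

$$\mathfrak R_{\rm IL}/\mathfrak R_{\rm RL}\lesssim(1+n/\log K)^{1/H}.$$

To reach an error $\epsilon$ well below the floor $\min\{1,C-1\}$ of BC, the necessary and sufficient number of trajectories is

$$\frac{C\log K}{\epsilon}\left(\frac{\Theta(C-1)}{\epsilon}\right)^{H-1}.$$

**Where does the exponent come from?** Condition 3.1 bounds the moment of order $H/(H-1)$ of the trajectory likelihood ratio (Lemma B.1). The upper bound uses only this moment and the inequality $J(\beta)\ge J^*/C$. The lower bound shows that state-action coverage has no further use in the worst case.

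The state space cannot be made much smaller, since tabular methods succeed once $n$ exceeds $CS\,\mathrm{poly}(H)$ up to logarithms (Li et al., 2024). The algorithm also need not know $C$. A dyadic grid $\mathcal G$ up to $2n$ gives the same rate with probability $1-\delta$, with $\iota$ in place of $\log K$.

> **Practical Observation 4.1.** If coverage and a well-specified policy class are all that is known, a longer horizon shrinks the guaranteed advantage of offline RL over BC.

### 4.3 Comparison When Value Functions Are Available

Most offline RL methods also use a class $\mathcal F$ of action-value functions. We call $\mathcal F$ *Bellman complete* if it is closed under the Bellman optimality operator.

**Theorem 4.3 (A class for $Q^*$ is worth at most one step).** Let $H\ge3$, $C\ge1$, $K\ge5$ and $n\ge1$. In addition to Conditions 3.1–3.3, suppose that $\pi^*$ is optimal at every state, and that the learner is given $\mathcal F\ni Q^*$ with $|\mathcal F|\le K$. The minimax suboptimality is $\gtrsim\rho_{H-1}$, even under either one of the following promises.

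- (a) $\mathcal F$ is Bellman complete, and there are $O(\log K+Hn\min\{1,\eta\})$ states per step.
- (b) Every state has a unique optimal action, and all other actions are worse by at least $1/(3H)$.

Returns are normalized to 1, so (b) corresponds to a constant gap when per-step rewards are of order one.

### 4.4 Comparison of Reweighted Cloning and Offline RL on Every Task

A worst-case rate leaves room for tasks whose structure lets dynamic programming do better. Fix any task, meaning an MDP $\mathcal M$ and a possibly history-dependent demonstrator $\beta$. For $j\in\{1,2\}$ and $x\in(0,1]$, define

$$\Gamma_j(x)=\min_\pi\ \max_{0\le g\le1,\ \mathbb E_\beta[g^j]\le x}\ \big\{\Delta(\pi)+\mathbb E_\pi g\big\},$$

where $g$ ranges over functions of the whole trajectory. This quantity is small exactly when some near-optimal policy puts little mass on every set of trajectories that the demonstrator rarely produces. The two versions satisfy $\Gamma_2^2/2\le\Gamma_1\le\Gamma_2$.

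A *padded copy* of the task is an MDP of horizon $H+2$ with three stages:

1. The agent sees one of $L$ contexts and picks one of two doors.
2. Behind either door it plays $\mathcal M$ with rewards halved. The state carries extra coordinates that do not affect the states or rewards of $\mathcal M$.
3. A final step pays a bonus of at most $1/2$.

The demonstrator acts uniformly at the two new steps and follows $\beta$ in between.

**Theorem 4.4 (Reweighting is optimal on every task).** Let $(\mathcal M,\beta)$ satisfy Conditions 3.1 and 3.2. Let $1\le L\le n$ and $x=L/n$. There are two families $\mathfrak M_1,\mathfrak M_2$ of padded copies, all satisfying Condition 3.1 with $2C$, with the following properties.

- (a) Each family has a policy class of size $2^{O(L)}$ that contains the demonstrator and a covered optimal policy of every member. With this class, Algorithm 1 has suboptimality $\lesssim\Gamma_2(x)$.
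- (b) Every learner has suboptimality at least $\Gamma_j(x)/100$ on some member of $\mathfrak M_j$, even if it knows $\mathcal M$ and $\beta$. In particular, the minimax rate on $\mathfrak M_2$ is $\asymp\Gamma_2(x)$.
- (c) On $\mathfrak M_1$, both $Q^*$ and the optimal density ratio lie in known classes of size $2^L$, and the value class is Bellman complete.

Two examples show how this differs from state-action coverage. Both have $C=2$ and one state per step, and both are easy for tabular RL.

**Example 1.** There are two binary decisions, and each correct decision pays $1/2$. The demonstrator gets exactly one right, chosen at random. Taking $g=\mathbb 1\{R=1\}$ gives $\Gamma_1(x)\ge1/2$ for every $x$. So no amount of data guarantees even a single stitch.

**Example 2.** There are $H$ binary decisions, and each correct decision pays $1/H$. The demonstrator acts uniformly. Taking $g=\mathbb 1\{R\ge3/4\}$ and applying Hoeffding's inequality gives $\Gamma_1(x)\ge1/4$ whenever $x\ge e^{-H/8}$.

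> **Practical Observation 4.2.** Stitching opportunities in the data are not enough to justify offline RL, even when the optimal policy, value function and density ratio are all representable.

### 4.5 Comparison With Few Critical States

We adapt the notion of critical states of Kumar et al. (2022). Call an action *good* at $s$ if $V_h^*(s)-Q_h^*(s,a)\le\varepsilon/H$. Call a state *critical* if the demonstrator may play an action there that is not good.

**Corollary 4.1 (Few critical states and noisy data).** Let $\beta\in\Pi$ be Markov and let $Q^*\in\mathcal F$. Suppose that every trajectory of $\beta$ has at most $k$ critical states, and that at each of them $\beta$ plays a good action with probability at least $\nu>0$. Put $x=\log(2|\Pi||\mathcal F|)/n$. Then Algorithm 1, run on an enlarged class, satisfies

$$\mathsf{SubOpt}(\hat\pi)\lesssim\varepsilon+\sqrt{(\nu^{-k}-1)\,x}+x.$$

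A reward-free learner can have constant error here, already in a two-armed bandit with a uniform demonstrator. Neither hypothesis can be dropped. The corridor instances behind Theorem 4.3(a) have a single critical state but no noise there. The padded copies of Example 2 have a uniform demonstrator but about $H$ critical states.

> **Practical Observation 4.3.** Rewards give a large, horizon-free advantage when the demonstrator errs at only a few states per episode and sometimes acts well at each of them.

## 5 Discussion

Under realizability and partial coverage, the guaranteed advantage of offline RL over BC is the advantage of reweighting whole trajectories. A guarantee of stitching needs more information, such as repeated states or the assumptions listed in Section 2.

Two gaps remain when a value class is available. The exponent is located only between $1/H$ and $1/(H-1)$, and the bounds on $\mathfrak M_1$ can differ quadratically. Algorithm 1 maximizes over $\Pi$ and need not be computationally efficient. Our lower bounds use adversarial nuisance features, so they limit guarantees rather than performance on a particular benchmark. We report no experiments.

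# Appendices

## A Pseudocode

**Algorithm 1 (Reweighted cloning).** The inputs are trajectories $\tau_1,\dots,\tau_n$, a class $\Pi$, a grid $\mathcal G$ and a confidence level $\delta$.

1. Compute the BC policy $\hat\beta\in\arg\max_{\pi\in\Pi}\sum_i\log\pi(\tau_i)$.
2. For each $\pi\in\Pi$ and $m\in\mathcal G$, set
$$\psi(\tau)=\frac{\pi(\tau)-\hat\beta(\tau)}{\pi(\tau)+m\hat\beta(\tau)},\qquad \hat U(\pi,m)=\frac{m+1}{n}\Big(\sum_i\big[\psi(\tau_i)R(\tau_i)-\psi(\tau_i)^2\big]-29\iota\Big).$$
3. Return the policy of a pair $(\hat\pi,\hat m)$ that maximizes $\hat U$.

## B Proofs

### B.1 Proof of Theorem 4.1

Write $q=P^\beta$, $\hat q=P^{\hat\beta}$, $\mathsf h^2=\sum_\tau(\sqrt q-\sqrt{\hat q})^2$ and $s^2=\iota/n$.

**Cloning error.** Fix a candidate with law $q'$. By Markov's inequality applied to $\prod_i\sqrt{q'(\tau_i)/q(\tau_i)}$, its likelihood reaches that of $\beta$ with probability at most $\exp(-\frac n2\sum(\sqrt q-\sqrt{q'})^2)$. Hence, for every $t>0$,

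$$\mathbb P(\mathsf h^2>2t/n)\le|\Pi|e^{-t}.\tag{2}$$

**Concentration.** Fix $(\pi,m)$, and let $p=P^\pi$ and $g=\psi R-\psi^2$. Then $|g|\le2|\psi|\le2$. Apply (2) and Bernstein's inequality, with a union bound over $\pi$, $m$ and the possible values of $\hat\beta$. With probability at least $1-\delta$, we have $\mathsf h^2\le2s^2$ and, for all $(\pi,m)$,

$$|\hat{\mathbb E}g-\mathbb E_qg|\le s\sqrt{2\,\mathbb E_qg^2}+3s^2,$$

where $\hat{\mathbb E}$ is the empirical mean. We work on this event.

Let $v^2=\mathbb E_{\hat q}\psi^2$. The triangle inequality gives $\sqrt{\mathbb E_qg^2}\le2v+2\mathsf h$. Factoring $q-\hat q$ as a difference of squares and applying Cauchy–Schwarz gives $|\mathbb E_qg-\mathbb E_{\hat q}g|\le\mathsf h(4v+2\mathsf h)$. Therefore

$$|\hat{\mathbb E}g-\mathbb E_{\hat q}g|\le6\sqrt2\,vs+11s^2\le v^2+29s^2.\tag{3}$$

**Pessimism.** Since $p-\hat q=\psi(p+m\hat q)=(m+1)\psi\hat q+\psi(p-\hat q)$,

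$$J(\pi)-J(\hat\beta)=(m+1)\,\mathbb E_{\hat q}[\psi R]+\sum_\tau\psi\,(p-\hat q)R.$$

The last sum lies in $[0,D_m(\pi\|\hat\beta)]$. Also $(m+1)v^2\le2mv^2\le2D_m(\pi\|\hat\beta)$. Together with (3), this gives

$$\hat U(\pi,m)\le J(\pi)-J(\hat\beta)\le\hat U(\pi,m)+5D_m(\pi\|\hat\beta)+116ms^2.$$

Use the left inequality for $(\hat\pi,\hat m)$ and the right one for $(\pi,m)$. We obtain $J(\pi)-J(\hat\pi)\le5D_m(\pi\|\hat\beta)+116ms^2$.

**Replacing $\hat\beta$ by $\beta$.** For $p\ge0$, the function $y\mapsto(p-y^2)/\sqrt{p+my^2}$ on $y\ge0$ has derivative at most $(2+m)/\sqrt m\le3\sqrt m$ in absolute value. Evaluating it at $\sqrt q$ and $\sqrt{\hat q}$, squaring and summing gives

$$D_m(\pi\|\hat\beta)\le2D_m(\pi\|\beta)+18m\mathsf h^2.$$

The total is at most $10D_m(\pi\|\beta)+296ms^2$. ∎

### B.2 Proof of Theorem 4.2: Upper Bounds

Rewards are nonnegative, so Condition 3.1 gives $J(\beta)\ge J^*/C$. Hence $\Delta(\beta)\le\eta$.

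**BC.** Let $Z=\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)$, so that $\Delta(\pi)=\mathbb E_\pi Z$ for every $\pi$. Each term lies in $[0,1]$. When the partial sum first exceeds 1 it is at most 2, and the expected remainder is at most 1. With $Z'=\min\{Z,1\}$, it follows that $\mathbb E_\pi Z\le3\mathbb E_\pi Z'$.

The triangle inequality gives $\sqrt{\mathbb E_{\hat\beta}Z'}\le\sqrt{\mathbb E_\beta Z'}+\mathsf h$. Thus $\Delta(\hat\beta)\le6\eta+6\mathsf h^2$, and (2) gives $\mathsf{SubOpt}(\hat\beta)\lesssim\eta+x$.

**Offline RL.** Let $\alpha=1/(H-1)$ and $W=P^{\pi^*}/P^\beta$.

**Lemma B.1 (From state-action coverage to trajectories).** We have $\mathbb E_\beta W^{1+\alpha}\le C^{1+\alpha}$. If $m^\alpha\ge4$, then $D_m(\pi^*\|\beta)\le4\eta\,(C/m)^\alpha$.

*Proof.* Let $\lambda_h=\pi_h^*(a_h|s_h)/\beta_h(a_h|s_h)$. By Condition 3.1, these ratios are finite under $\pi^*$. So $W=\prod_h\lambda_h$ and $\mathbb E_\beta W=1$. Both policies have the same initial distribution, so $\lambda_1\le C$. For every $h$,

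$$\mathbb E_{\pi^*}\lambda_h\le C\sum_{s,a}d_h^\beta(s)\,\pi_h^*(a|s)=C.$$

Hölder's inequality over steps $2,\dots,H$ now gives $\mathbb E_\beta W^{1+\alpha}=\mathbb E_{\pi^*}W^\alpha\le C^\alpha\cdot C$.

Let $\phi(w)=w^{1+\alpha}-1-(1+\alpha)(w-1)\ge0$. Then $\mathbb E_\beta\phi(W)\le C^{1+\alpha}-1\le2\eta C^\alpha$. We claim that

$$\frac{(w-1)^2}{w+m}\le\frac{m}{\phi(m)}\,\phi(w)\qquad(w\ge0).$$

Since $\phi''$ is nonincreasing, so is $\phi(w)/(w-1)^2$. For $w\le m$ this gives $(w-1)^2\le m^2\phi(w)/\phi(m)$. For $w\ge m$, convexity gives $w-1\le m\,\phi(w)/\phi(m)$. The claim follows in both cases.

Finally, $\phi(m)\ge m^{1+\alpha}-2m\ge m^{1+\alpha}/2$. Taking expectations at $w=W$ proves the lemma. ∎

Suppose $\eta\ge4^HCx$, and take $m=C(\eta/(Cx))^{1-1/H}$. Then $m^\alpha\ge4$, and Lemma B.1 gives

$$D_m(\pi^*\|\beta)\le4mx=4\eta^{1-1/H}(Cx)^{1/H}.$$

Now apply (1) with $\pi=\pi^*$.

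Otherwise $\eta+x\le5^HCx$, so $\eta+x\le5(\eta+x)^{1-1/H}(Cx)^{1/H}$. Apply (1) with $\pi=\beta$ and $m=1$. ∎

### B.3 Proof of Theorem 4.2: Lower Bounds

Let $L=\lfloor\log_2(K-1)\rfloor-1$. Then $L\ge1$, $2^{L+1}+1\le K$ and $L\asymp\log K$. Draw $\theta\in\{0,1\}^L$ uniformly.

#### B.3.1 Rare states

This instance is standard (Rajaraman et al., 2020). Each initial state $i\in[L]$ has probability $1/(n+L)$ and two actions, of which only $\theta_i$ pays 1. All other states have one action and pay nothing. The demonstrator is optimal.

State $i$ is absent from the data with probability at least $1/e$. So every learner has suboptimality at least $L/(2e(n+L))\gtrsim\min\{1,x\}$.

#### B.3.2 The corridor

Assume $\eta>0$. Fix a length $\ell\ge2$, a number of *lanes* $U$, and $0<\epsilon\le\min\{1,\eta\}/8$. Put $\kappa=4\epsilon/\eta$.

For each $i\in[L]$ and $u\in[U]$, independently draw *shares* $e_1(i,u),\dots,e_\ell(i,u)\in\{0,1\}$ uniformly, subject to

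$$e_1(i,u)\oplus\cdots\oplus e_\ell(i,u)=\theta_i.$$

Any set of shares with index $i$ that omits at least one share from each lane is uniform and independent of $\theta_i$.

Corridor states are triples $(i,u,z)$ with $z\in\{0,1\}$. The dynamics are as follows.

- **Start.** The index $i$ is uniform. With probability $\epsilon$ the initial state is $(i,u,0)$ with $u$ uniform. Otherwise it is $\mathsf{easy}_i$.
- **Steps $h<\ell$.** At $(i,u,z)$, action $\mathsf{go}$ leads to $(i,u,z\oplus e_h(i,u))$. Action $\mathsf{slip}$ leads to $(i,u',z')$ with $u',z'$ fresh and uniform.
- **Easy states.** At $\mathsf{easy}_i$, $\mathsf{slip}$ acts as above. Action $\mathsf{go}$ enters a single-action chain that ends in success at step $\ell$.
- **Step $\ell$.** At $(i,u,z)$, an answer $a\in\{0,1\}$ succeeds exactly when $a=z\oplus e_\ell(i,u)$. Action $\mathsf{slip}$ fails.

Success pays 1, and nothing else is rewarded.

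The demonstrator plays $\mathsf{go}$ with probability $1/C$ at step 1. In the corridor it plays $\mathsf{go}$ with probability $\kappa$ at steps $2,\dots,\ell-1$, and each answer with probability $\kappa/2$ at step $\ell$. Otherwise it slips.

The policy $\pi_\theta$ plays $\mathsf{go}$ and finally answers $\theta_i$. It always succeeds, so it is optimal. Let $\Pi$ consist of $\beta$ and all $\pi_\theta$.

**Coverage.** The density ratio is at most $C$ at step 1 and on the single-action chain. With probability $\eta/C$, the demonstrator slips at step 1. It is then uniform over the $2LU$ corridor states at every later step, because $\mathsf{go}$ is a bijection. So, for $h\ge2$, each corridor pair visited by $\pi_\theta$ satisfies

$$d_h^\beta(s,a)\ge\frac\eta C\cdot\frac1{2LU}\cdot\frac\kappa2=\frac{\epsilon}{CLU}=\frac{d_h^{\pi_\theta}(s,a)}C.$$

**What the data reveal.** The *skeleton* of an episode consists of its initial state, its actions, and the pairs $(u',z')$ drawn when it slips. Training skeletons are independent of $(\theta,e)$.

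An episode *reads* $e_h(i,u)$ if it is at $(i,u,\cdot)$ at step $h$ and does not slip. The dataset is a function of the skeletons and the shares read. Call a lane *exposed* if all $\ell$ of its shares are read, possibly by different episodes. Let $N_i$ count the training episodes with index $i$ that start in the corridor or slip at step 1.

**Lemma B.2 (Exposed lanes are rare).** For each $i$,

$$\mathbb P\big(N_i\le U\text{ and some lane with index }i\text{ is exposed}\big)\le\frac{n\epsilon}{CL}(2\kappa)^{\ell-1}.$$

*Proof.* Fix $u$. Let $X_h$ count the episodes that read $e_h(i,u)$. Let $E_h$ be the event that $N_i\le U$ and $X_1,\dots,X_h\ge1$.

Condition on the skeletons up to the actions at step $h$, but not on the draws that follow these actions. At step $h+1$, the lane contains the $X_h$ readers and, in expectation, at most $N_i/U$ episodes that have just slipped. On $E_h$, the conditional mean of $X_{h+1}$ is therefore at most $\kappa(X_h+1)\le2\kappa X_h$. Thus

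$$\mathbb E[X_{h+1}\mathbb 1_{E_{h+1}}]\le2\kappa\,\mathbb E[X_h\mathbb 1_{E_h}].$$

We have $\mathbb EX_1=n\epsilon/(CLU)$ and $\mathbb P(E_\ell)\le\mathbb E[X_\ell\mathbb 1_{E_\ell}]$. Summing over $u$ finishes the proof. ∎

Now set

$$\epsilon=\tfrac18\min\big\{1,\ \eta,\ \eta^{1-1/\ell}(CL/n)^{1/\ell}\big\},\qquad\bar N=\frac{2n}L\min\{1,\eta\},\qquad U=\lceil64\ell\bar N\rceil.\tag{4}$$

The bound of Lemma B.2 is then at most $1/8$, and $\mathbb EN_i\le\bar N$. Each step has $O(L+\ell n\min\{1,\eta\})$ states.

**Lemma B.3.** Under (4), the policy returned by any learner fails with probability at least $\epsilon/4$, averaged over $(\theta,e)$ and the data.

*Proof.* Condition on a test episode starting in the corridor with index $i$. Draw in advance its initial lane and the pairs it would receive on slipping at steps $1,\dots,\ell-1$. This gives $\ell$ uniform *test lanes*. Consider the event that:

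1. $N_i\le8\bar N$;
2. no lane with index $i$ is exposed;
3. no test lane had its last share read in training.

The first item fails with probability at most $1/8$. Each of the other two fails, while the first holds, with probability at most $1/8$. For the third, this is because at most $N_i$ last shares with index $i$ are read. So the event has probability at least $5/8$. It depends only on the skeletons and the advance draws, which we now fix.

Reveal all shares read in training and the first $\ell-1$ shares of every test lane. At least one share of each lane with index $i$ stays hidden, so $\theta_i$ is still uniform.

The revealed shares and the learner's randomness determine the test episode, including its last action. The correct answer is $\theta_i$ plus a revealed bit, modulo 2. The episode therefore fails with conditional probability at least $1/2$. ∎

#### B.3.3 Conclusion

The two constructions give a lower bound of order

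$$\max\Big\{\min\{1,x\},\ \min\big\{1,\eta,\eta^{1-1/\ell}(Cx)^{1/\ell}\big\}\Big\}\ge\rho_\ell/2.\tag{5}$$

The inequality is clear if $x\ge1$. Otherwise $Cx\le\eta+x$, so $\rho_\ell\le\eta+x$. If $\eta\le x$, this is at most $2x$. If $\eta>x$, then $\rho_\ell\le2\eta$ and $\rho_\ell\le2\eta^{1-1/\ell}(Cx)^{1/\ell}$. Taking $\ell=H$ proves $\mathfrak R_{\rm RL}\gtrsim\rho_H$.

Without rewards, no last share is ever revealed. The last two paragraphs of the proof of Lemma B.3 then apply to every skeleton, for any $U$, with $\epsilon=\min\{1,\eta\}/8$. Together with Section B.3.1, this gives $\mathfrak R_{\rm IL}\gtrsim\min\{1,\eta+x\}$. ∎

### B.4 Proof of Theorem 4.3

The rare-state instance satisfies both promises, with $\mathcal F$ consisting of its $2^L$ possible functions $Q^*$. By (5), it remains to prove a lower bound of order $\epsilon$ for a corridor of length $\ell=H-1$.

In both variants, success leads to a single-action state $\mathsf{win}$ at step $H$. This state is covered, because every pair visited by $\pi^*$ at step $\ell$ is covered and leads there surely.

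**(a) Bellman completeness.** Remove the reward at step $\ell$, and let $\mathsf{win}$ pay 1. Failure leads to a state $\mathsf{trap}$ with actions $0$, $1$ and $\mathsf{quit}$. An independent uniform action $\xi\in\{0,1\}$ pays 1, and the others pay 0. The demonstrator always quits.

Then $Q^*=f_\xi$, where $f_\xi$ equals $\mathbb 1\{a=\xi\}$ at $\mathsf{trap}$ and 1 elsewhere. The Bellman operator maps both $f_0$ and $f_1$ to $f_\xi$, so $\{f_0,f_1\}$ is complete. Extending $\pi_\theta$ by the action $\xi$ makes it optimal at every state, and there are $2^{L+1}$ such policies.

The data are independent of $\xi$, so each failure costs $1/2$ on average. Lemma B.3 gives suboptimality at least $\epsilon/8$.

**(b) Unique optimal actions.** Increase $U$ to at least $4n^2$, and change the corridor as follows.

- At step 2, a corridor action also selects a door $b\in\{0,1\}$, which is recorded in later states. The demonstrator selects it uniformly.
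- At step $\ell$ the choices are $\mathsf{go}$, which the demonstrator plays with probability $\kappa$, and $\mathsf{slip}$, which fails.
- If $b=\theta_i$, the final $\mathsf{go}$ succeeds exactly when $z\oplus e_\ell(i,u)=\theta_i$. Otherwise it succeeds with probability $1/2$.
- The only rewards up to step $\ell$ are $1/(2H)$ for each $\mathsf{go}$ and for each step of the single-action chain. The state $\mathsf{win}$ pays $1/2$.
- Failure leads to $\mathsf{trap}_{i,b}$. There the demonstrator plays $\mathsf{quit}$, which pays 0. The other action, $\mathsf{fix}$, pays $1/2$ if $b=\theta_i$ and $1/4$ otherwise.

Returns are at most 1. The coverage calculation is unchanged, with the door supplying the factor $1/2$.

At step 1, and for door $\theta_i$ at steps $2,\dots,\ell$,

$$Q_h^*=\frac12+\frac{\ell-h+\mathbb 1\{\mathsf{go}\}}{2H}.$$

For the other door, $1/2$ is replaced by $3/8$, except that slipping at step $\ell$ has value $1/4$. So $Q^*$ depends on $\theta$ but not on the shares, and it lies in a class of size $2^L$. The unique optimal policy picks door $\theta_i$ and plays $\mathsf{go}$ and $\mathsf{fix}$. All gaps are at least $\min\{1/(2H),1/8\}\ge1/(3H)$.

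Add to the event in Lemma B.3 the requirement that no last share is read twice. This fails with probability at most $\binom n2/U\le1/8$, so the event still has probability at least $1/2$.

On this event, the revealed shares with index $i$ are independent uniform bits for either value of $\theta_i$. Each last share is used at most once. Hence every final $\mathsf{go}$ with index $i$ has an independent fair outcome, behind either door. The data and the first two test states are therefore independent of $\theta_i$.

The learner picks the wrong door with probability $1/2$ and then loses at least $1/8$. Its suboptimality is at least $\epsilon/32$. ∎

### B.5 Proof of Theorem 4.4

Let $\omega_j(\pi)=\max\{\mathbb E_\pi g:0\le g\le1,\ \mathbb E_\beta g^j\le x\}$. Constant functions show that $\omega_j\ge x$. Since $g^2\le g$ and $\mathbb E_\pi g\le\sqrt{\mathbb E_\pi g^2}$, we have $\omega_1\le\omega_2\le\sqrt{\omega_1}$. As $\Delta\le1$, it follows that $\Gamma_1\le\Gamma_2\le\sqrt{2\Gamma_1}$.

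**Duality.** The laws $P^\pi$ form a polytope, because a mixture of policies has the trajectory law of a randomized history-dependent policy. The feasible functions $g$ form a compact convex set, and the objective is affine in each argument. By the minimax theorem, there is one feasible $g$ such that

$$\Delta(\pi)+\mathbb E_\pi g\ge\Gamma_j(x)\qquad\text{for every }\pi.\tag{6}$$

**The family $\mathfrak M_j$.** Number the partial histories of $\mathcal M$ by distinct elements of a cyclic group $\mathbb Z_B$, and let $T$ be a large integer. A member is specified by $\theta,\xi\in\{0,1\}^L$ and masks $\sigma_h(u)\in\mathbb Z_B$, for $h\le H$ and $u\in[T]$.

The initial state is a uniform pair $(i,u)\in[L]\times[T]$. We call $u$ the *tag*. After door $b$, the state at step $h$ of $\mathcal M$ is $(s_h,i,u,b,z_h)$, where

$$z_h=\sigma_h(u)+\mathbb 1\{b\ne\theta_i\}\cdot\mathrm{number}(s_1,a_1,r_1,\dots,s_h).$$

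Put $c_1=1$ and $c_2=1/2$. After a trajectory $\tau$ of $\mathcal M$, the agent moves to $\mathsf{win}_{i,b}$ with probability

$$c_j-\mathbb 1\{b\ne\theta_i\}\,g(\tau)/4,$$

and otherwise to $\mathsf{lose}_{i,b}$. The state $\mathsf{win}_{i,b}$ has one action, which pays $1/2$. For $j=2$, $\mathsf{lose}_{i,b}$ has one action, which pays 0. For $j=1$ it has two actions: $\xi_i$ pays $1/2$ and the other pays 0.

Each member is an MDP, because behind the wrong door the state determines the history. From states with an inconsistent $z_h$, which are unreachable, let the process continue as it does behind the right door.

**Coverage and part (c).** Picking door $\theta_i$ and following $\pi^*$ is optimal, with value $(J^*+c_j)/2$. Let $w$ be the density ratio of $\pi^*$ in $\mathcal M$. On the support of the data, the padded density ratio is $2\cdot\mathbb 1\{b=\theta_i\}\,w_h(s,a)$ at the middle steps and $2\cdot\mathbb 1\{b=\theta_i\}$ at the new steps. It is at most $2C$ and depends only on $\theta$.

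For $j=1$, every final state has optimal value $1/2$. So the padded $Q^*$ equals $(J^*+1)/2$ at the first step and $(Q^*_{\mathcal M}+1)/2$ at the middle steps, and it depends only on $\xi$. The $2^L$ candidates have the same maximum at every state. The Bellman operator therefore maps each of them to the true $Q^*$, which proves (c).

**Part (b).** Draw $\theta,\xi,\sigma$ uniformly. Consider an *ideal* process in which each $z_h$ is replaced by fresh uniform noise. If the $n$ training tags and the test tag are distinct, each mask is used at most once, so the real and ideal processes have the same law. Their expected returns differ by at most $\binom{n+1}2/T$. It therefore suffices to prove the bound $\Gamma_j(x)/64$ for the ideal process and take $T$ large.

Fix a context $i$ and the parameters of the other contexts. The four values of $(\theta_i,\xi_i)$ give four laws for the dataset. Their pointwise minimum has total mass at least $1/2$:

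- For $j=1$, toss a coin of bias $g(\tau)/4$ in every episode with context $i$, and use it only behind the wrong door. The four datasets coincide unless some coin lands heads. This has probability at most $nx/(4L)=1/4$.
- For $j=2$, $\xi_i$ is irrelevant. The KL divergence between Bernoulli laws with means $1/2$ and $1/2-g/4$ is at most $g^2/3$ in either direction. So the two dataset laws have divergence at most $nx/(3L)=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

Now fix a dataset and a door $b$ chosen in context $i$. The extra coordinates are pure noise, so the learned policy acts in $\mathcal M$ as a randomized policy $\pi_b$ that is the same under all four hypotheses. Averaged over these hypotheses, the door is wrong with probability $1/2$, and reaching $\mathsf{lose}$ costs at least $1/4$. By (6), the average suboptimality is at least

$$\tfrac12\Delta(\pi_b)+\tfrac1{32}\mathbb E_{\pi_b}g\ge\Gamma_j(x)/32.$$

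Suboptimality in each context is nonnegative, so we may integrate this bound against the minimum of the four laws. Averaging over $i$ and the other parameters gives $\Gamma_j(x)/64$.

**Part (a).** Let $\pi^\circ$ attain $\Gamma_2(x)$. Write $p=P^{\pi^\circ}$, $q=P^\beta$, $g_m=p/(p+mq)$ and $A_m=\mathbb E_pg_m$. Cauchy–Schwarz gives $A_m\ge1/(m+1)$.

If $\mathbb E_qg_1^2\le x$, take $m=1$. Otherwise, by continuity, choose $m>1$ with $\mathbb E_qg_m^2=x$. In the second case $mx\le A_m$, because $mqg_m^2\le pg_m$. In both cases $g_m$ is feasible, and both $A_m$ and $mx$ are at most $\omega_2(\pi^\circ)$.

Let the class contain the demonstrator and, for each $\theta$, the two policies that pick door $\theta_i$ and then follow $\pi^*$ or $\pi^\circ$. For the true $\theta$, the latter policy has suboptimality $\Delta(\pi^\circ)/2$. Using $(y-y')^2\le y^2+y'^2$ for $y,y'\ge0$, its divergence $D_m$ from the demonstrator is at most

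$$\sum_\tau\frac{p^2}{p+mq/2}+\frac1m\le4A_m.$$

Inequality (1) now gives suboptimality $\lesssim\Delta(\pi^\circ)+\omega_2(\pi^\circ)=\Gamma_2(x)$. ∎

### B.6 Proof of Corollary 4.1

For $\pi\in\Pi$ and $f\in\mathcal F$, let $\pi_f$ be $\pi$ conditioned at each state on the actions within $\varepsilon/H$ of the maximum of $f$. If these actions have probability zero, leave $\pi$ unchanged there. Add all $\pi_f$ to $\Pi$.

The policy $\beta_{Q^*}$ plays only good actions, so $\Delta(\beta_{Q^*})\le\varepsilon$. It agrees with $\beta$ at non-critical states. Its trajectory likelihood ratio therefore satisfies $W\le\nu^{-k}$ and $\mathbb E_\beta W=1$. Hence

$$D_m(\beta_{Q^*}\|\beta)\le\frac{\mathbb E_\beta(W-1)^2}m\le\frac{\nu^{-k}-1}m.$$

Apply (1) with $m=\max\{1,\sqrt{(\nu^{-k}-1)/x}\}$. ∎
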